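# A short proof of sensitive graph realisation in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Excitable Network Attractor (ENA) represents a directed graph by stable equilibria and by the transitions that small perturbations cause between them. Fadera and Ashwin gave weights for realising any admissible graph as an ENA of arbitrarily small amplitude, in a recurrent neural network with one fixed smooth activation function. We give a short, self-contained proof of their theorem, using one invariant box for each vertex and one auxiliary scalar for each transition. The same argument gives the exact excitability thresholds and shows that the realisation is almost complete. The published statement needs corrections to its range of parameters, which we justify by counterexamples. These corrections exclude no admissible graph and no sufficiently small positive amplitude.

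*Keywords:* Excitable network attractor; Recurrent neural network; Comparison principle; Almost complete

## 1. Introduction

A Recurrent Neural Network (RNN) that switches between finitely many states can often be understood through its input-free dynamics. The states are stored as attractors, and inputs push the system from one basin into another. Excitable Network Attractors formalise this picture and have been used to interpret trained networks [1,2].

The converse problem is to build a system with a prescribed graph of transitions. This can be done with specially designed vector fields [3,4]. It can also be done in the Continuous Time Recurrent Neural Network (CTRNN), whose input-free form is

$$
\tau_i\dot x_i=-x_i+\sum_{j=1}^N w_{ij}\phi(x_j),\qquad \tau_i>0,\quad i=1,\dots,N. \tag{1}
$$

Ashwin and Postlethwaite [5] treated a piecewise affine $\phi$ that depends on the required sensitivity. Fadera and Ashwin [6, Theorem 3.1] used a single smooth $\phi$ and varied only the weights. Their argument checks a formula for the equilibria in four cases and computes eigenvalues. It then sorts the cells into six classes to follow a transition, and treats states with several active cells separately.

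Here we prove the realisation theorem of [6] from two observations. First, the equations are triangular on a suitable box, which gives an equilibrium, its stability and part of its basin together. Second, a whole transition is controlled by one increasing scalar, the filtered output of the cell that is switching on. This scalar shows that at some instant the new cell is active and every other cell has output zero. At that instant the state is already in the next box, so nothing further has to be followed.

Read literally, the statement in [6] is false for some of the parameters it allows. We prove it with the same activation function, weight pattern and equilibria, after three corrections.

- The threshold must lie in $[\delta/\sqrt2,\delta)$, where $\delta>0$ is the amplitude.
- The self-weight must be increased if some out-degree is very large.
- The self-weight may need to be increased if the $\tau_i$ are unequal.

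## 2. Background

We use the terminology of [5,6]. Write $\Phi_t$ for the flow of (1), $B_\delta(\xi)$ for the open Euclidean ball of radius $\delta$ about $\xi$, and $W^s(\xi)$ for the set of points whose trajectories converge to $\xi$.

**Definition 2.1.** There is an *excitable connection of amplitude* $\delta>0$ from an equilibrium $\xi$ to another equilibrium $\xi'$ if $B_\delta(\xi)\cap W^s(\xi')\ne\emptyset$. The infimum of such $\delta$ is its *threshold*.

**Definition 2.2.** Let $A=(a_{ij})$ be the adjacency matrix of a directed graph, so that $a_{ij}=1$ means $i\to j$. It is *admissible* if
$$a_{ii}=a_{ij}a_{ji}=a_{ij}a_{jk}a_{ik}=0\quad\text{for all }i,j,k.$$
The *leading* and *trailing* sets of $k$ are $L(k)=\{j:a_{kj}=1\}$ and $T(k)=\{j:a_{jk}=1\}$. We call the indices outside $\{k\}\cup L(k)$ *outer*, relative to $k$.

**Definition 2.3.** The *ENA* of amplitude $\delta$ with distinct nodes $\xi_1,\dots,\xi_N$ is
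$$
\Sigma=\bigcup_{k,l}\{\Phi_t(x):x\in B_\delta(\xi_k),\ t>0\}\cap W^s(\xi_l).
$$
It *realises* $A$ if, for $k\ne l$, there is a connection of amplitude $\delta$ from $\xi_k$ to $\xi_l$ exactly when $a_{kl}=1$. The realisation is *almost complete* if, for each $k$, Lebesgue almost every point of $B_\delta(\xi_k)$ converges to some $\xi_l$ with $l\in\{k\}\cup L(k)$.

Section 3 contains the theorem and its proof, and Section 3.1 extends it to unequal time constants. Section 4 gives the counterexamples, which the proof does not use. The calculus facts about $\phi$ are proved in Appendix A.

## 3. Realisation of admissible graphs

The activation function, called $\phi_S$ in [6], is $0$ for $x\le\frac14$, is $1$ for $x\ge\frac34$, and in between is

$$
\phi(x)=\frac{e^{-1/z}}{e^{-1/z}+e^{-1/(1-z)}},\qquad z=2x-\tfrac12. \tag{2}
$$

We write $\phi_i=\phi(x_i)$. Cell $i$ is *active* if $x_i\ge\frac34$ and *silent* if $x_i\le\frac14$.

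The pattern of weights comes from [5] and the values from [6]:

$$
w_{ij}=\begin{cases}s&\text{if } i=j,\\ p&\text{if } a_{ji}=1,\\ -m&\text{if } a_{ij}=1,\\ 0&\text{otherwise,}\end{cases}
\qquad m=s(1+2p). \tag{3}
$$

In the notation of [6], $(w_s,w_p,w_m,w_t)=(s,p,-m,0)$, and $s$ is given the value
$$s_A=\max\{2,|T(1)|,\dots,|T(N)|\}.$$

Let $s\ge2$. By Lemma A.1 there is a unique $\alpha\in(\frac14,\frac12)$ with $s\phi'(\alpha)=1$. With $\beta=\alpha-s\phi(\alpha)$, it satisfies

$$
\tfrac14<\beta<\alpha<\tfrac13,\qquad s\phi(\alpha)<\tfrac1{72}. \tag{4}
$$

By the same lemma, for $0<p<\beta$ the function
$$F(y)=-y+s\phi(y)+p$$
has exactly two zeros $y_1<y_2$ in $(-\infty,\frac34]$. It is negative between them and positive on the rest of this interval, and $F'(y_1)<0$. As $p$ increases to $\beta$, both zeros move continuously and monotonically to $\alpha$.

**Theorem 3.1.** *Let $A$ be admissible and let the $\tau_i$ be equal. Let $s\ge s_A$ satisfy*

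$$
s-(1+2\beta)\,s\phi(\alpha)\,|L(k)|>\tfrac98\quad\text{for all }k. \tag{5}
$$

*For every sufficiently small $\delta>0$ and every $p\in(0,\beta)$ such that*

$$
\delta/\sqrt2\le y_2-y_1<\delta, \tag{6}
$$

*the system (1)–(3) realises $A$ as an ENA of amplitude $\delta$ with linearly stable nodes. Each edge has threshold $y_2-y_1$, and the realisation is almost complete.*

These parameters exist for every admissible graph. Condition (6) can be met by continuity. If $|L(k)|\le18s$, then by (4) the left side of (5) exceeds $7s/12>\frac98$. So one may always take
$$s=\max\{s_A,\ \max_k|L(k)|/18\},$$
which is the value used in [6] unless some out-degree exceeds $18s_A\ge36$.

**Proof of Theorem 3.1.** Rescale time so that $\tau_i=1$, and put
$$\varepsilon=s\phi(y_2),\qquad Y_k=s-m|L(k)|\phi(y_2).$$
As $\delta\to0$, condition (6) forces $p\to\beta$ and $y_1,y_2\to\alpha$. By (4) and (5) we may therefore assume

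$$
\tfrac14<p<y_1<y_2<\tfrac13,\qquad \varepsilon<\tfrac1{72},\qquad p\varepsilon+\delta<\tfrac1{108},\qquad Y_k-\delta>\tfrac98. \tag{7}
$$

Fix $k$. By admissibility, no edge joins two members of $L(k)$. So while the outer cells are silent, (1) reads

$$
\begin{aligned}
\dot x_k&=-x_k+s\phi_k-m\textstyle\sum_{j\in L(k)}\phi_j,\\
\dot x_j&=-x_j+s\phi_j+p\phi_k, &&j\in L(k),\\
\dot x_i&=-x_i+w_{ik}\phi_k+\textstyle\sum_{j\in L(k)}w_{ij}\phi_j, &&i\text{ outer}.
\end{aligned} \tag{8}
$$

Each equation has the form $\dot y=-y+f$, and we call $f$ the *forcing*. In the last line $w_{ik}\le0$, and at most $|T(i)|\le s$ of the $w_{ij}$ are positive, each equal to $p$. Hence the leading cells with $x_j\le y_2$ together add at most $p\varepsilon$ to the forcing of an outer cell.

**1.** *Each vertex has an invariant box containing a sink.*

Define the pairwise disjoint boxes
$$
Q_k=\{x:\ x_k\ge\tfrac34,\quad x_j\le y_2\ \text{for }j\in L(k),\quad x_i\le\tfrac14\ \text{for outer }i\}.
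$$
Start in $Q_k$ and solve (8) with $\phi_k$ replaced by $1$. Each leading cell obeys $\dot x_j=F(x_j)$, so it stays at or below $y_2$. The forcing of cell $k$ then lies in $[Y_k,s]$, and that of an outer cell is at most $p\varepsilon$. This solution therefore stays in $Q_k$, and so it solves (1). Thus $Q_k$ is forward invariant.

If all leading cells start strictly below $y_2$, they tend to $y_1$. Every other cell then tends to the limit of its forcing. So all these trajectories converge to one point $\xi_k$, necessarily an equilibrium, with
$$
Y_k\le[\xi_k]_k\le s,\qquad [\xi_k]_j=y_1\ \ (j\in L(k)),\qquad [\xi_k]_i\le p\varepsilon\ \ (i\text{ outer}).
$$
This point is interior to $Q_k$. With the leading cells listed first, the Jacobian at $\xi_k$ is triangular, with diagonal entries $F'(y_1)<0$ and $-1$. Hence $\xi_k$ is linearly stable.

**2.** *If $x(0)\in B_\delta(\xi_k)$ and $x_l(0)>y_2$ for some $l\in L(k)$, then $x(t)\to\xi_l$.*

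We follow the solution of (8) up to a time $t_2$, and check that the outer cells are silent until then.

Every other leading cell starts below $y_2$, since otherwise $\|x(0)-\xi_k\|\ge\sqrt2(y_2-y_1)\ge\delta$. It stays below $y_2$, because $\dot x_j\le F(x_j)$.

Define $r$ by
$$\dot r=-r+\phi_l,\qquad r(0)=0.$$
If $\dot y\le-y+c_0+c_1\phi_l$ and $y(0)\le c_0$, then $y\le c_0+c_1r$, because $e^t(y-c_0-c_1r)$ is non-increasing. The same holds with the inequalities reversed. Applied to (8), this gives

$$
x_k\le s+\delta-mr,\qquad x_l\ge sr,\qquad x_i\le p\varepsilon+\delta+pr\quad(i\text{ outer}). \tag{9}
$$

For as long as cell $k$ remains active, it also gives

$$
x_k\ge Y_k-\delta-mr,\qquad x_l\ge p+sr. \tag{10}
$$

(a) *Cell $l$ switches on.* While $k$ is active and $x_l\le\frac12$, we have $\dot x_l=F(x_l)>0$, and (10) gives
$$
x_k>\tfrac98-(1+2p)(\tfrac12-p)=\tfrac58+2p^2>\tfrac34 .
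$$
So $k$ remains active until $x_l$ reaches $\frac12$, which takes finite time. For $x_l\in[\frac12,\frac34]$ we have $s\phi_l\ge1$, so $\dot x_l\ge\frac14$ whatever the value of $x_k$. Thus $\phi_l$ is non-decreasing and eventually equals $1$. Consequently $r\le\phi_l$, and $r$ increases to $1$.

(b) *Cell $k$ and the other leading cells switch off.* Choose $t_1$ with $r(t_1)=1/(1+2p)$, and let $t_2=t_1+\log\frac75$. For $t\ge t_1$, (9) gives $x_k\le\delta$, so $k$ is silent. A leading cell $j\ne l$ then satisfies $\dot x_j\le-x_j+\varepsilon$, and so
$$x_j(t_2)\le\tfrac57y_2+\tfrac27\varepsilon<\tfrac5{21}+\tfrac1{252}<\tfrac14 .$$

(c) *The outer cells are silent on $[0,t_2]$.* Since $\dot r\le1-r$,
$$1-r(t_2)\ge\tfrac57\cdot\frac{2p}{1+2p}\ge\tfrac67p.$$
By (7) and (9), every outer cell satisfies
$$x_i\le p-\tfrac67p^2+\tfrac1{108}<\tfrac5{21}+\tfrac1{108}<\tfrac14\quad\text{on }[0,t_2].$$

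Our solution therefore solves (1) on $[0,t_2]$. At time $t_2$ we have $x_l\ge sr>\frac65$, and every other cell is silent. Part 1, applied to $Q_l$, gives $x(t)\to\xi_l$.

**3.** *The connections are exactly the edges.*

Let $x\in B_\delta(\xi_k)$. If $x_l>y_2$ for some $l\in L(k)$, then $x\in W^s(\xi_l)$ by Part 2. Otherwise $x\in Q_k$, so its trajectory cannot converge to any node other than $\xi_k$. It does converge to $\xi_k$ unless $x$ lies on one of the hyperplanes $x_j=y_2$, $j\in L(k)$. This excludes connections along non-edges and proves almost completeness.

If $a_{kl}=1$ and $y_2-y_1<h<\delta$, Part 2 applies to $\xi_k+h\mathbf e_l$, so the connection exists. Since $B_{y_2-y_1}(\xi_k)\subset Q_k$, its threshold is $y_2-y_1$. □

**Remark.** Part 1 gives $[\xi_k]_i=w_{ik}+\phi(y_1)\sum_{j\in L(k)}w_{ij}$ for every $i$. These are the nodes listed in [6, Eq. (4)].

**Remark.** The box $Q_k$ is a modification of the region $R^k$ in [6], and the use of the factor $\sqrt2$ comes from [6, Lemma 3.3]. A linear relation between $x_k$ and $x_l$ similar to (10) also appears in [6]. The scalar $r$ is the firing-rate variable from the standard equivalence between two forms of rate model [7]. Its advantage here is that (9) remains valid after cell $k$ stops being active.

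### 3.1. Unequal time constants

In [6] general time constants are handled by the substitution $z_i=\tau_ix_i$. This leaves the decay rates $1/\tau_i$ unchanged, and Example 4.3 shows that the conclusion can fail for $s=s_A$. A larger self-weight restores it.

**Corollary 3.2.** *For any admissible $A$ and any $\tau_1,\dots,\tau_N>0$, the conclusion of Theorem 3.1 holds for every sufficiently large $s$.*

**Proof.** Equality of the $\tau_i$ was used only in Part 2, from the definition of $r$ onwards. Put $\tau=\max_i\tau_i$ and $\kappa=\tau/\min_i\tau_i$. Take $s\ge5$ larger than all in-degrees and out-degrees, so that $Y_k>4$. Since $\alpha\to\frac14$ as $s\to\infty$, we may also take $s$ large and then $\delta$ small enough that $y_2<\frac14+\frac18e^{-4\kappa}$.

Follow (8) with the time constants restored. While $s\phi_l<1$, cell $k$ stays active because its forcing exceeds $4-\frac53$. Meanwhile $x_l$ increases, and the outer cells stay below $p\varepsilon+\delta+p/s<\frac18$. Let $t_0$ be the first time at which $s\phi_l\ge1$.

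After $t_0$ we have $\tau_l\dot x_l\ge\frac14$ whenever $x_l\le\frac34$, so $l$ is active from $t_0+2\tau$ onwards. Then $\tau_k\dot x_k\le-x_k-s/2$ and $x_k\le s+\delta$, so $k$ is permanently silent after a further time $\tau\log3$. As in (b), the other leading cells are silent after a further $\tau\log\frac75$.

All this happens before $t_0+4\tau$. The forcing of an outer cell is at most $p+p\varepsilon<y_2$, so until then it satisfies
$$x_i\le y_2-(y_2-\tfrac18)e^{-4\kappa}<\tfrac14.$$
At time $t_0+4\tau$, cell $l$ is active and all others are silent, so Part 1 applies. □

## 4. Counterexamples outside the parameter range

Theorem 3.1 of [6] takes $s=s_A$. It allows any $\tau_i>0$, any small $\delta\ge0$ and any $p$ with $0<y_2-y_1\le\delta$. For $\delta=0$ there is no such $p$. For $y_2-y_1=\delta$ the open ball $B_\delta(\xi_k)$ lies in $Q_k$, so there are no connections. The following examples show three more substantial failures.

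**Example 4.1** (Large out-degree). Let $k$ have edges to $d$ other vertices, with no further edges, so that $s_A=2$. The node prescribed in [6] has $x_k=2-md\phi(y_1)$, and $x_j=y_1$ for $j\ne k$. If $d$ is large, then $x_k<\frac34$ for all small $\delta$. Hence $\tau_j\dot x_j=-p(1-\phi_k)<0$, and this point is not an equilibrium. The same happens in any graph for which the left side of (5) is below $\frac34$.

The next two examples use the admissible graph
$$1\to2,\qquad1\to3,\qquad2\to4,\qquad3\to4,$$
with $s=s_A=2$ and $\delta$ small. Define $b\in(y_2,\frac12)$ by $\phi(b)=\frac14$. We use two facts.

- While $x_4\le b$, an active cell 2 or 3 stays active, because $2-m/4>\frac34$.
- Once $x_4\ge b$, cell 4 becomes permanently active, because nothing inhibits it and $2\phi(y)>y$ on $[b,\frac34]$.

**Example 4.2** (Threshold below $\delta/\sqrt2$). Let $\tau_i=1$, and start at $\xi_1+h(\mathbf e_2+\mathbf e_3)$ with $y_2-y_1<h<\delta/\sqrt2$. By symmetry $x_2=x_3=:v$. Let $\dot r=-r+\phi(v)$ with $r(0)=\phi(y_1)$. While cell 4 is silent,
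$$x_4=2pr,\qquad v\ge2r,\qquad x_1\le2-2mr.$$
While cell 1 also remains active, $x_1=2-2mr$ and $v\ge p+2r$, so $x_1>\frac54$ for $v\le\frac12$. If cell 4 stayed silent, the argument of (a) would give $r\to1$, which is impossible as $2p>\frac14$.

So $x_4$ reaches $\frac14$. At that time $r>\frac38$, $v>\frac34$ and $x_1<0$. No other cell excites cell 1, so it stays silent. Now $\dot x_4\ge2p-x_4>0$ until $x_4=b$, and cell 4 becomes permanently active. The forcing of cells 2 and 3 is then at most $2-m<0$, so they fall silent. The trajectory converges to $\xi_4$, although $a_{14}=0$. Thus the constant $\sqrt2$ in (6) cannot be improved.

**Example 4.3** (One slow cell). Assume (6), with $\tau_1=\tau_2=\tau_4=1$ and $\tau_3$ large. Since $\dot x_2\le F(x_2)$, a trajectory from $B_\delta(\xi_1)$ to $\xi_2$ must have $x_2(0)>y_2$. Hence $x_3<y_2$ at all times, and the bounds (9) and (10) hold regardless of $\tau_3$.

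Until $x_2$ reaches $\frac34$, these bounds give $x_4<\frac18+\frac1{108}$ and $x_1\ge Y_1-\delta-\frac56>1$. So up to that time $\tau_3\dot x_3=F(x_3)$, and $x_3>y_1-\delta$.

Afterwards $\tau_3\dot x_3>-4$. Hence $\phi_3\ge\phi(\alpha)/2$ for a time at least $c\tau_3$, where $c>0$ is independent of small $\delta$. During this time, and while $x_4\le b$,
$$\dot x_4=F(x_4)+p\phi_3\ge p-\beta+\phi(\alpha)/8>\phi(\alpha)/9 .$$
Since $x_4\ge-\delta$, cell 4 reaches $b$ if $\tau_3$ is large, and then becomes permanently active. So there is no connection from $\xi_1$ to $\xi_2$, although $a_{12}=1$.

## 5. Discussion and future directions

For every admissible graph and every choice of time constants, the fixed activation function (2) gives an almost complete realisation at all sufficiently small amplitudes. The proof needs no classification of the cells relative to the target vertex, because the outer cells stay silent until the transition has been decided.

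We have not optimised the constant $\frac98$ in (5). By Example 4.1 it cannot be lowered below $\frac34$. For graphs in the intermediate range we obtain a realisation by increasing $s$, and we do not decide whether $s=s_A$ would also work. The argument in [6] does not reach this range either. It asserts that $x_k\ge\frac34$ when $x_l=\frac34$. By the formula for $x_k(t)$ given there, this requires the left side of (5) to be at least
$$\tfrac34+(1+2\beta)(\tfrac34-\alpha)>\tfrac{11}8.$$
Condition (5) is therefore weaker than the one used implicitly in [6].

The reduction to (8) relies on $\phi$ vanishing below $\frac14$. For logistic activation functions the outer cells have small positive outputs, and it would be interesting to know whether (9) and (10) can absorb them uniformly as $\delta\to0$.

## Appendix A. Properties of the activation function

**Lemma A.1.** *Let $s\ge2$. The equation $s\phi'(\alpha)=1$ has a unique solution in $(\frac14,\frac12)$. It satisfies (4), and $\alpha\to\frac14$ as $s\to\infty$. For $0<p<\beta$, the function $F$ has the properties stated before Theorem 3.1.*

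**Proof.** With $u=4x-2$, formula (2) becomes $\phi=\frac12(1+\tanh q)$, where $q(u)=2u/(1-u^2)$. For $0<u<1$,
$$q'=\frac{2(1+u^2)}{(1-u^2)^2}\ge\frac2{1-u^2}.$$
So $q\ge2\operatorname{artanh}u$, and $\tanh q\ge2u/(1+u^2)$. Therefore
$$
2(q')^2\tanh q\ge\frac{16u(1+u^2)}{(1-u^2)^4}>\frac{4u(3+u^2)}{(1-u^2)^3}=q'',
$$
which says that $(\tanh q)''<0$. Since $\tanh q$ is odd, $\phi'$ increases strictly from $0$ on $[\frac14,\frac12]$.

Next, $\phi(\frac13)=1/(1+e^{24/5})$ lies in $(\frac1{125},\frac1{120})$. On $(\frac14,\frac13]$ we have $z\le\frac16$, so
$$\phi'=2\phi(1-\phi)\bigl(z^{-2}+(1-z)^{-2}\bigr)>2\cdot\tfrac{119}{120}\cdot37\,\phi>72\phi .$$
In particular $s\phi'(\frac13)>1$. Thus $\alpha$ exists, is unique, lies below $\frac13$, and satisfies $s\phi(\alpha)<\frac1{72}$. Since $\phi'(\alpha)=1/s$, it tends to $\frac14$ as $s\to\infty$.

Finally, let $H(y)=y-s\phi(y)$. Then $H'>0$ on $(-\infty,\alpha)$, $H'<0$ on $(\alpha,\frac12]$, and $H<0$ on $[\frac12,\frac34]$. Hence $\beta=H(\alpha)>H(\frac14)=\frac14$, and the statements about $F=p-H$ follow. □
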